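# Efficient Online Attention in Three and Four Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluated directly, softmax attention spends time linear in the context length $N$ on every generated token. Tzamos, Zheng and Jacob (2026) lowered this to polylogarithmic time, with no assumption on norms, for heads of dimension two. We show that fast decoding extends beyond the plane. First, we give a deterministic online algorithm for 3D heads with polylogarithmic amortized time per token. The earlier near-linear algorithm in this dimension is offline and randomized, and its cost depends on the bit length of the input. Second, we give a deterministic online algorithm for 4D heads with $N^{o(1)}$ amortized time per token, again for arbitrary real keys and queries. The best published total time was $\widetilde O(N^{4/3})$, even offline. Third, in every fixed dimension $d\ge5$ we come arbitrarily close, online, to the offline exponent of Huang and Chen (2026). All bounds count real arithmetic operations and are polylogarithmic in the inverse accuracy.

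## 1 Introduction

An autoregressive transformer must answer each attention query before it sees the next token. Fast decoding is therefore a data-structure problem, and algorithms that receive all queries in advance do not solve it. The problem is hardest when keys and queries have large norms, which is also when a head can address individual past tokens.

Tzamos et al. (2026) solved it for two-dimensional heads, and showed that such heads suffice for universal computation. Their algorithm uses the linear order of the vertices of a planar convex hull. We ask how far the head dimension can grow before the time per token becomes polynomial.

Our main result is that **subpolynomial time per token is possible up to dimension four**, at any norm. The same bound in dimension five would give an almost-linear algorithm for Hopcroft's point–line incidence problem on integer inputs (§2).

**Result 1: Polylogarithmic time for 3D attention.** The theorem of Tzamos et al. holds with three dimensions in place of two. The algorithm remains deterministic and online, and its cost is independent of the magnitudes of keys and queries.

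**Result 2: Subpolynomial time for 4D attention.** At inverse-polynomial accuracy, a 4D head processes $N$ tokens online in total time $N^{1+o(1)}$. This improves the exponent $4/3$ of the offline algorithm of Huang and Chen (2026). The main step is a tiling theorem for points and halfspaces in $\mathbb R^4$ (§3).

**Application: Heads with positional biases.** Adding a key-dependent bias to the score takes one extra coordinate. With linear position biases (Press et al., 2022), 2D heads therefore decode in polylogarithmic time per token and 3D heads in subpolynomial time.

## 2 Fast Attention Beyond the Plane

A head of dimension $d$ stores pairs $(k_j,v_j)$, where $k_j\in\mathbb R^d$ and $v_j$ has $O(1)$ coordinates in $[-V,V]$. For a query $q\in\mathbb R^d$, let
$$Z(q)=\sum_j e^{\langle q,k_j\rangle},\qquad Y(q)=\sum_j e^{\langle q,k_j\rangle}v_j ,$$
with sums over the pairs inserted so far. An $\varepsilon$-approximate answer is a vector within $\ell_\infty$-distance $\varepsilon$ of $Y(q)/Z(q)$. We assume $\varepsilon<V$, since otherwise zero is a valid answer, and write $\Lambda=\log_2(2NV/\varepsilon)$.

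**Theorem 2.1** (Online attention beyond the plane; proof: Appendix A). *Fix $d$. For keys and queries in $\mathbb R^d$ of arbitrary magnitude, there is a deterministic online data structure for insertions and $\varepsilon$-approximate attention queries. Over $N$ operations, its amortized insertion time and worst-case query time are:*

- *(a) $O(\Lambda^{10})$ and $O(\Lambda^{8})$, respectively, if $d\le3$;*
- *(b) both $2^{O((\log N)^{113/114})}\Lambda^{O(1)}$, if $d=4$;*
- *(c) both $N^{1-2/(\lfloor d/2\rfloor+1)+\gamma}\Lambda^{O(1)}$ for any fixed $\gamma>0$, if $d\ge5$.*

Table 1: Total time for $N$ tokens when $V/\varepsilon=N^{O(1)}$. The bounds of Huang and Chen count bit operations and hide a polynomial in the input bit length.

| | $d=2$ | $d=3$ | $d=4$ | Setting |
|---|---|---|---|---|
| Gupta et al. (2026) | $\widetilde O(N^{3/2})$ | $\widetilde O(N^{5/3})$ | $\widetilde O(N^{7/4})$ | offline |
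| Huang and Chen (2026) | $\widetilde O(N)$ | $\widetilde O(N)$ | $\widetilde O(N^{4/3})$ | offline, randomized for $d\ge3$ |
| Tzamos et al. (2026) | $\widetilde O(N)$ | – | – | online, deterministic |
| **This work** | $\widetilde O(N)$ | $\boldsymbol{\widetilde O(N)}$ | $\boldsymbol{N^{1+o(1)}}$ | **online, deterministic** |

All of these algorithms discard keys whose scores are far below the maximum and apply a polynomial approximation to the rest. They differ in how they collect the retained keys. Gupta et al. use halfspace range searching. Tzamos et al. replace the halfplane by a rectangle in hull-shifted coordinates. Huang and Chen group the queries around common near-maximal anchors and induct on the dimension. Their bound matches the best published one for batch maximum inner product, so part (b) cannot come from the standard halfspace structures.

**Proof sketch.** We build a static structure and then apply the doubling method.

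**Frames.** Suppose $q=\sum_i\lambda_ig_i$ with all $\lambda_i\ge0$, and let $r$ be a stored key. Then
$$\langle q,r\rangle-\langle q,k\rangle=\sum_i\lambda_i\langle g_i,r-k\rangle .$$
Call $(r;g_1,\dots,g_d)$ a *frame*, and say that $k$ *conflicts* with it if some $\langle g_i,r-k\rangle$ is negative. For every other key the terms are nonnegative, so the sum is small exactly when each term is small, up to a factor $d$. One orthogonal range query handles all those keys. It remains to handle the conflicting keys, counting each exactly once.

**Telescoping in 3D.** We construct $O(\log N)$ families of frames, halving the bound on the conflict lists from each family to the next. The lists met by a query need not be nested. A telescoping identity still expresses the full sum through differences of consecutive lists, and weighted nets keep the number of such differences small.

**Tiling in 4D.** Here there are too many frames to recurse on each conflict list. Theorem 3.2 supplies a shared family of subsets, and covers each conflict list by a few *disjoint* members. We recurse on these subsets. □

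**Beyond four dimensions.** Map a point $(x,y)$ to the key $(x^2,xy,y^2,x,y)$, and a line $ax+by+c=0$ to the query $-(a^2,2ab,b^2,2ac,2bc)$. Their inner product is $c^2-(ax+by+c)^2$, so maximum inner products detect incidences. This lifting is classical (see Erickson, 2000). Huang and Chen (2026, Theorem 1.2) reduce integer batch maximum inner product to one attention call in the same dimension. Hence a per-token exponent below $1/3$ for $d=5$ would improve the exponent $4/3$ for Hopcroft's problem (Chan and Zheng, 2022) on polynomially bounded integers.

## 3 Tiling Points and Halfspaces in 4D

We now state the geometric result behind part (b). A relation will be cheap if it fits inside small rectangles whose total side length is not too large.

**Definition 3.1** (Tiling). Fix $\delta>0$ and finite nonempty sets $X,H$. A *tile* is a product $A\times B\subseteq X\times H$. With $\alpha=|A|/|X|$ and $\beta=|B|/|H|$, its *cost* is
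$$(\alpha+\beta)\min(\alpha,\beta)^\delta .$$
An *$(m,c)$-tiling* for $E\subseteq X\times H$ is a partition of $X\times H$ into at most $m$ tiles such that the tiles meeting $E$ have total cost at most $c$. We call those tiles *dirty*.

**Theorem 3.2** (Sparse halfspace graphs have cheap tilings; proof: Appendix B). *There is an absolute constant $D_0$ with the following property. Let $D\ge D_0$ be an integer, $\delta=1/D$, $u\ge2^D$ a power of two, and $u_i=u^{D^{4i}}$. Let $X\subset\mathbb R^4$ be finite, let $H$ be a finite family of affine functions with repetitions allowed, and put*
$$G=\{(x,h)\in X\times H: h(x)<0\}.$$
*If $|G|\le|X||H|/u_7$, then a $(u_7,u^{-3})$-tiling for $G$ can be computed deterministically in time $|X|\log(2|X|)\,(u_7|H|)^{O(1)}$.*

**Proof sketch.** View $G$ as a bipartite graph and cut $X$ into parallel slabs. The first and last slab in which a function has neighbors are cheap. In any other slab, the function has neighbors on both sides.

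In each slab we take the convex hull of two 3D polytopes, one in each wall. Points inside this hull are cheap because 3D polytopes have linear complexity. For points outside it, a violated inequality lets us order the functions by a single angle, and we cut this order into blocks.

Each function then looks for its neighbors by binary search, moving toward the pivot at which it is smaller. A convexity argument shows that, for a fixed point and search step, errors occur in at most three of the blocks under consideration. So a typical edge is found by a search with few errors, and a function can reach only few leaves in that way. The remaining edges of each point lie in few blocks. □

## 4 Related Work

**Fast attention.** Alman and Song (2023) used polynomial approximation for bounded entries, and Gupta et al. (2026) localized it near the maximum score. Our box query extends the rectangle query of Tzamos et al. (2026), whose error analysis and use of doubling (Bentley and Saxe, 1980) we follow. Huang and Chen (2026) also give a static planar query structure. They report concurrent work of Mausberg with almost-linear Las Vegas algorithms for $d\le3$.

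**Geometric searching.** Triangulating the envelope of a sample and recursing on conflict lists goes back to Clarkson (1988). Huang and Chen apply this idea to attention, offline, with random samples of doubling size. Part (c) combines frames with the shallow partitions of Matoušek (1992). Erickson (2000) proves an $\Omega(N^{4/3})$ bound for halfspace emptiness in dimension five, for partitioning algorithms. The recent preprint arXiv:2612.39536 computes Euclidean minimum spanning trees and bichromatic closest pairs in $\mathbb R^3$ in near-linear expected time. The decision version of the latter is a special offline case of halfspace emptiness in $\mathbb R^4$. Our count of search paths with few errors is the usual one from binary search with lies (Rivest et al., 1980).

## 5 Limitations

As in Tzamos et al. (2026), we count real operations and make no claim about bit complexity. For $d=2$ their logarithmic factors are smaller than ours. The constants in part (b) are far too large for practice, and we have not optimized the exponent $113/114$. Whether 4D attention admits polylogarithmic time per token remains open.

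## A Efficient Algorithms for Attention

This appendix proves Theorem 2.1, using Theorem 3.2 for part (b).

**Computational model.** Real arithmetic, comparisons, $\exp$ and $\log$ have unit cost.

**Cited tools.** A *$(1/\tau)$-net* of a multiset of $m$ points is a subset that meets every open halfspace containing more than $m/\tau$ of the points. We use three deterministic constructions in fixed dimension.

- **(T1)** For $\tau\ge2$, a $(1/\tau)$-net of size $O(\tau\log\tau)$ can be found in time $m\tau^{O(1)}$ (Chazelle and Matoušek, 1996).
- **(T2)** In $\mathbb R^3$, for $\tau\ge1$, a $(1/\tau)$-net of size $O(\tau)$ can be found in time $O(m\log 2m)$ (Chan and Tsakalidis, 2016).
- **(T3)** For $d\ge4$ and constant $\tau$ with $2\le\tau<m$, the points can be split in time $O(m)$ into $O(\tau)$ parts of size at most $2m/\tau$, so that every open halfspace containing at most $m/\tau$ points meets $O(\tau^{1-1/\lfloor d/2\rfloor})$ parts. The constants in these two counts do not depend on $\tau$ (Matoušek, 1992).

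These statements need no general position. Any subset cut off by an open halfspace is also cut off by one whose boundary avoids the points, so it survives symbolic perturbation.

### A.1 Setup and Error Decomposition

Fix a block of $n$ tokens and merge equal keys, obtaining a set $K$. A key $k$ of multiplicity $n_k$ carries the vector $z_k=(n_k,\,V^{-1}\sum_{j:k_j=k}v_j)$, so $\|z_k\|_\infty\le n_k$. For $A\subseteq K$ put
$$F_A(q)=\sum_{k\in A}e^{\langle q,k\rangle}z_k .$$
Thus $F_K=(Z,Y/V)$. Our static structures return $\hat F$ with
$$\|\hat F-F_K(q)\|_\infty\le\eta Z(q),\qquad \eta=\varepsilon/(4V). \tag{1}$$
Since $\|Y\|_\infty\le VZ$, the resulting ratio has error at most $2\eta V/(1-\eta)\le\varepsilon$. Set $W=\ln(3n^2/\eta)=O(\Lambda)$.

A *frame* is a tuple $\sigma=(r;g_1,\dots,g_d)$ with $r\in K$ and $g_i\in\mathbb R^d$. It *contains* $q$ if $q=\sum_i\lambda_ig_i$ for some $\lambda\ge0$. Its *gap functions* are $h_{\sigma,i}(x)=\langle g_i,r-x\rangle$. A key *conflicts* with $\sigma$ if some gap function is negative at it.

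**Lemma A.1** (Conflict-free sums). *Suppose no key of $A\subseteq K$ conflicts with $\sigma$. After $O(|A|\Lambda^{2d-1})$ preprocessing, given $\lambda\ge0$, we can compute $F_A(q)$ for $q=\sum_i\lambda_ig_i$ in time $O(\Lambda^{2d})$. The error is at most $e^{-W}Z(q)$ per token represented in $A$.*

*Proof.* Write $\langle q,k\rangle=\langle q,r\rangle-t_k$, where $t_k=\sum_i\lambda_ih_{\sigma,i}(k)$. Retain the keys with $\lambda_ih_{\sigma,i}(k)\le W$ for all $i$.

An omitted key has $e^{-t_k}<e^{-W}$, because all terms of $t_k$ are nonnegative. A retained key has $0\le t_k\le dW$. On that interval, the Taylor polynomial of $e^{-t}$ of degree $p=\lceil e^2dW\rceil$ has error at most $(dW)^{p+1}/(p+1)!\le e^{-W}$. Multiplying by $e^{\langle q,r\rangle}\le Z(q)$ gives the error bound.

The retained keys lie in an axis-parallel box in the coordinates $\phi(k)=(h_{\sigma,i}(k))_{i\le d}$. A range tree has $O(|A|\Lambda^{d-1})$ nodes and splits them into $O(\Lambda^d)$ disjoint canonical subsets. For each canonical subset store the $O(\Lambda^d)$ moments $\sum_k\phi(k)^az_k$, for multi-indices $|a|\le p$, computed bottom-up. The Taylor sum is their combination with coefficients $(-\lambda)^a/a!$. □

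Consequently, (1) holds whenever $F_K$ is a signed sum of conflict-free sums in which each key occurs at most $3n$ times.

**Lemma A.2** (Frames from a net). *For nonempty $X\subseteq K$ and $\tau\ge2$, in time $|X|\tau^{O(1)}$ we can construct $O((\tau\log\tau)^{\lfloor d/2\rfloor})$ frames, each of whose gap functions is negative on at most $|X|/\tau$ keys of $X$. For any $q$, a frame containing it and the coefficients $\lambda$ can be found in time $\tau^{O(1)}$.*

*Proof.* Take a net $R$ of $X$ by (T1). Over each facet of $[-1,1]^d$, consider the region above the graph of $y\mapsto\max_{r\in R}\langle y,r\rangle$, capped from above. It is a $d$-polytope with $|R|+O(1)$ facets. The barycentric subdivision of its boundary has $O(|R|^{\lfloor d/2\rfloor})$ simplices, by the upper bound theorem (McMullen, 1970) applied after pulling the vertices of the polar.

Each $(d-1)$-simplex on the graph projects to a simplex with vertices $g_1,\dots,g_d$, on which one $r\in R$ attains the maximum. This gives a frame. Its gap functions are nonnegative on $R$, so the net property applies. These frames together contain every vector. The construction from $R$ and the search both take time polynomial in $|R|$ by brute force. □

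### A.2 Static Queries in Three Dimensions

We keep one structure per facet of the cube. By symmetry, assume $q$ is a nonnegative multiple of $(y,1)$ with $y\in[-1,1]^2$. Regard a key as the affine function $k(y)=\langle(y,1),k\rangle$. Distinct keys give distinct functions.

**Triangulations.** A nonempty set $R\subseteq K$ divides the square into convex polygons according to which key of $R$ is largest. We call that key the *owner* of the polygon. The subdivision has size $O(|R|)$ and is obtained from a 3D convex hull computation.

Triangulate each polygon by repeatedly cutting off every second vertex, as in Dobkin and Kirkpatrick (1990). A line meets the interiors of at most two triangles cut off in one round, and hence of $O(\Lambda)$ triangles per polygon.

A triangle $\Delta$ with owner $r$ and vertices $y_1,y_2,y_3$ defines the frame $(r;(y_1,1),(y_2,1),(y_3,1))$. Let $C(\Delta)$ be its set of conflicting keys. These are exactly the keys that exceed $r$ somewhere on $\Delta$. Two triangles *overlap* if their interiors meet. Put $\ell=\lfloor\log_2n\rfloor+1$ and $t_i=n/2^i$.

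**Lemma A.3** (Few overlaps). *In time $O(n\Lambda^5)$ we can construct such triangulations $\mathcal T_0,\dots,\mathcal T_\ell$, with their conflict lists and all overlapping pairs from consecutive levels, so that:*

1. *$|\mathcal T_0|=2$, $|C(\Delta)|\le3t_i$ for $\Delta\in\mathcal T_i$, and $C(\Delta)=\emptyset$ for $\Delta\in\mathcal T_\ell$;*
2. *$O(2^i\Lambda^3)$ pairs in $\mathcal T_{i-1}\times\mathcal T_i$ overlap.*

*Proof.* We construct sets $R_0\subseteq\dots\subseteq R_\ell$ with $|R_i|=O(2^i\Lambda)$, such that $R_i$ meets every open halfspace containing more than $t_i$ keys. Let $\mathcal T_i$ be the triangulation for $R_i$. Any single key serves as $R_0$. Each gap function at level $i$ is negative on at most $t_i$ keys, and $t_\ell<1$. This gives the first claim.

Given level $i-1$, define weights
$$\omega(k)=1+|\{\Delta\in\mathcal T_{i-1}:k\in C(\Delta)\}|.$$
Their total is $O(n\Lambda)$. Group the keys by $\lfloor\log_2\omega(k)\rfloor$ into $L=O(\Lambda)$ groups. For each group $K'$ with $|K'|>t_i/L$, use (T2) to choose $O(|K'|L/t_i)$ of its keys that meet every open halfspace containing more than $t_i/L$ keys of $K'$.

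Let $R'$ be the union of these choices, and put $R_i=R_{i-1}\cup R'$. The halfspace property follows by pigeonhole, and $|R'|=O(2^i\Lambda)$. Weights within a group differ by a factor of at most two, so
$$\omega(R')=O(L\,\omega(K)/t_i)=O(2^i\Lambda^2).$$

Suppose $\Delta\in\mathcal T_{i-1}$ and $\Delta'\in\mathcal T_i$ overlap, with owners $r$ and $r'$. Then $r'\ge r$ on an open subset of $\Delta$. So either $r'=r$, or $r'$ exceeds $r$ somewhere on $\Delta$, in which case $r'\in R'\cap C(\Delta)$. The number of possible pairs $(\Delta,r')$ is therefore at most $|\mathcal T_{i-1}|+\omega(R')=O(2^i\Lambda^2)$.

For each such pair, the three edges of $\Delta$ cross $O(\Lambda)$ triangles owned by $r'$. Any other triangle $\Delta'$ overlapping $\Delta$ is contained in it, which happens at most once per $\Delta'$. This proves the second claim.

A plane sweep finds the overlapping pairs in time $O(2^i\Lambda^4)$. To find $C(\Delta')$, locate each vertex of $\Delta'$ in a triangle $\Delta\in\mathcal T_{i-1}$ and scan $C(\Delta)$. A key exceeding the new maximum at that vertex also exceeds the old one, so it is in this list. These steps take $O(n\Lambda^4)$ time per level. □

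**The structure.** For each $\Delta\in\mathcal T_0$, apply Lemma A.1 to $K\setminus C(\Delta)$. For each overlapping pair $(\Delta,\Delta')$ from consecutive levels, apply it to $C(\Delta)\setminus C(\Delta')$ with the frame of $\Delta'$, and to $C(\Delta')\setminus C(\Delta)$ with the frame of $\Delta$. These sets have total size $O(n\Lambda^4)$, so construction takes $O(n\Lambda^9)$ time.

**Answering a query.** Use planar point location to find $\Delta_i\in\mathcal T_i$ containing $y$, for every $i$. Break all ties by one generic infinitesimal displacement of $y$ into the square, so that consecutive triangles overlap. Write $C_i=C(\Delta_i)$. Since $C_\ell=\emptyset$,
$$F_K=F_{K\setminus C_0}+\sum_{i=1}^{\ell}\bigl(F_{C_{i-1}\setminus C_i}-F_{C_i\setminus C_{i-1}}\bigr).$$
Each of these $2\ell+1\le3n$ terms is stored with a frame containing $q$. We obtain (1) in time $O(\Lambda^7)$.

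### A.3 Static Queries in Four Dimensions

**Lemma A.4** (Unions). *An $(m,c)$-tiling for $E$ and an $(m',c')$-tiling for $E'$ yield an $(mm',c+mc')$-tiling for $E\cup E'$.*

*Proof.* Keep the dirty tiles of the first tiling. Intersect each of its other tiles with all tiles of the second. Each dirty tile of the second tiling contributes at most $m$ pieces, and shrinking a tile does not increase its cost. □

Let $D=\max(D_1,\lceil(\log_2n)^{1/114}\rceil)$, where $D_1\ge D_0$ is a sufficiently large absolute integer constant. Put
$$\delta=1/D,\qquad \tau_j=2^{D^{1+28j}}\ \ (0\le j\le4),\qquad \xi=4\cdot2^{-D}.$$
The structure is a tree whose nodes are subsets $X\subseteq K$, with root $K$.

**Building a node.** Apply Lemma A.2 to $X$ with $\tau=\tau_4=2^{D^{113}}$. We process the frames in rounds. Let $\Sigma$ be the set of frames not yet processed.

For $j=1,\dots,4$, apply Theorem 3.2 to $X$ and $(h_{\sigma,j})_{\sigma\in\Sigma}$ with $u=\tau_{j-1}$, so that $u_7=\tau_j$. The density hypothesis holds because each gap function is negative on at most $|X|/\tau_4$ keys. Lemma A.4 combines the four results into a tiling for the conflict relation in $X\times\Sigma$. Its dirty tiles have total cost at most
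$$\sum_{j=1}^4(\tau_1\cdots\tau_{j-1})\,\tau_{j-1}^{-3}\le\sum_{j=1}^4\tau_{j-1}^{-1}\le\xi .$$

Call a dirty tile *thin* if $\beta\le\alpha^2$, and *thick* otherwise. A thin tile costs at least $\alpha\beta^\delta\ge\beta^{1/2+\delta}\ge\beta$. Hence at most a $\xi$ fraction of $\Sigma$ occurs in thin tiles. A thick tile costs at least $(\alpha+\beta)\alpha^{2\delta}$, so
$$\sum_{\text{thick}}\alpha^{1+2\delta}\le\xi,\qquad \sum_{\text{thick}}\beta\alpha^{2\delta}\le\xi .$$
By Markov's inequality, at least a fraction $1-3\xi\ge\frac12$ of the frames $\sigma\in\Sigma$ occur in no thin tile and satisfy
$$\sum_{\text{thick }A\times B:\ \sigma\in B}\bigl(|A|/|X|\bigr)^{2\delta}\le\tfrac12 . \tag{2}$$

Make the key set $A$ of every thick tile a child of $X$. For each frame just described, record the children appearing in (2). They are pairwise disjoint, because the tiles partition $X\times\Sigma$. They also contain every key of $X$ that conflicts with the frame. Apply Lemma A.1 to the remaining keys of $X$, and remove the frame from $\Sigma$.

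All frames are processed after $O(\log\tau_4)=O(D^{113})$ rounds. For large $D_1$,
$$\sum_{\text{children }A}\bigl(|A|/|X|\bigr)^{1+2\delta}\le O(D^{113})\,\xi\le\tfrac12 . \tag{3}$$
In particular, children are proper subsets, so the recursion terminates.

**Answering a query.** At a node, find a frame containing $q$, evaluate its conflict-free sum, and recurse into its recorded children. The conflict-free sets evaluated in this way partition $K$, so (1) holds.

**Cost.** For some $\Gamma=(\tau_4\Lambda)^{O(1)}$, a node takes at most $\Gamma|X|$ time to build and at most $\Gamma$ time to query, excluding recursion. Induction using (3) bounds the total construction time below $X$ by $2\Gamma|X|^{1+2\delta}$. Induction using (2) bounds the query time by $2\Gamma|X|^{2\delta}$. The query time and the construction time per token are thus at most
$$2\Gamma n^{2/D}=2^{O(D^{113}+(\log n)/D)}\Lambda^{O(1)}=2^{O((\log 2n)^{113/114})}\Lambda^{O(1)} .$$

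### A.4 Static Queries in Higher Dimensions

Let $d\ge5$ and $\kappa=\lfloor d/2\rfloor$. Choose a constant $\tau$, large in terms of $d$ and $\gamma$. At each node $X$ construct the frames of Lemma A.2. As before, each frame records disjoint children containing its conflicts, and applies Lemma A.1 to the other keys of $X$. This ensures (1). With $n_0=\max(\tau,n^{1/(\kappa+1)})$, choose the children as follows.

If $|X|>n_0$, use the parts from (T3). Each frame records the $O(\tau^{1-1/\kappa})$ parts that contain conflicts. The nodes on one level are disjoint, so this upper portion of the tree takes $n\Lambda^{O(1)}$ time to build. Sizes fall by a factor of at least $\tau/2$ per level, so a query visits $O((n/n_0)^{1-1/\kappa+\gamma})$ of its nodes.

If $|X|\le n_0$, give each frame one child, namely its conflict list, unless that list is empty. There are $O((\tau\log\tau)^\kappa)$ children, each of size at most $d|X|/\tau$. The subtree takes $|X|^{\kappa+\gamma}\Lambda^{O(1)}$ time to build, and a query follows a single path in it.

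Construction takes $n\,n_0^{\kappa-1+\gamma}\Lambda^{O(1)}$ time in total. By the choice of $n_0$, the query time and the construction time per token are both at most $n^{(\kappa-1)/(\kappa+1)+\gamma}\Lambda^{O(1)}$.

### A.5 Online via Doubling

*Proof of Theorem 2.1.* If $d<3$, pad keys and queries with zeros. Keep the inserted tokens in blocks whose sizes are distinct powers of two, with one static structure per block. An insertion creates a block of size one, merges blocks of equal size, and rebuilds the resulting block. The parameters of a structure depend only on its size and on $V/\varepsilon$, so $N$ need not be known.

Each token takes part in $O(\log N)$ constructions. A query adds the estimates from $O(\log N)$ blocks, and (1) is preserved under addition. Multiplying the bounds of §§A.2–A.4 by $O(\log N)$ proves (a), (b) and (c). □

## B Proof of Theorem 3.2

Call $x$ and $h$ *adjacent*, or *neighbors*, if $h(x)<0$. Put $M=D^2$ and $\theta=1/u_6$. Implicit constants in this appendix are absolute, and $D$ is large compared with them. We will write $G=E_1\cup\dots\cup E_6$ so that
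$$E_i\ \text{ has a }\ \bigl(u_i^{O(1)},\ u_{i-1}^{O(M)}u_i^{-\delta/2}\bigr)\text{-tiling}. \tag{4}$$

**Small vertex sets.** Suppose every edge of $E$ has an endpoint in $X'\subseteq X$ or $H'\subseteq H$, where each is at most a $\varphi$ fraction of its side. The tiles $X'\times H$, $(X\setminus X')\times H'$ and the remaining product form a $(3,4\varphi^\delta)$-tiling for $E$.

Call a vertex *heavy* if it is adjacent to more than a $\theta$ fraction of the other side. At most a fraction $u_6/u_7\le\theta$ of either side is heavy. If $|X|<u_6$ or $|H|<u_6$, every edge has a heavy endpoint, and the preceding observation proves the theorem. We therefore assume $|X|,|H|\ge u_6$.

### B.1 Slabs and Cells

Let $H_0$ consist of the functions that are not heavy. For $i=2,3$, apply (T1) to their coefficient vectors in $\mathbb R^5$. This gives $T_i\subseteq H_0$ of size $O(u_i\log u_i)$ with the following property: at any point of $\mathbb R^4$ where all members of $T_i$ are nonnegative, at most $|H|/u_i$ members of $H_0$ are negative.

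Let $X_0$ consist of the points that are not heavy and have no neighbor in $T_2\cup T_3$. It omits at most a $u_3^{O(1)}\theta$ fraction of $X$.

Choose a linear function $s$ that is injective on $X$. One can take $s(x)=x_1+\zeta x_2+\zeta^2x_3+\zeta^3x_4$, with $\zeta>0$ small enough that $s$ increases between lexicographically consecutive points. Sort $X_0$ by $s$ and cut it into at most $u_1$ consecutive *slabs*, each of size at most $2|X|/u_1$.

Fix a slab $S$. A *bracket* of a function is a pair of its neighbors, one in an earlier slab and one in a later slab. Let $H_S$ consist of the members of $H_0$ that have a bracket, and fix one bracket for each. If $H_S$ is empty, nothing more is built for $S$.

Otherwise let $s_2=\min_Ss$ and $s_3=\max_Ss$, and fix a box $\Omega\supseteq X$. Define
$$P_i=\{p\in\Omega: s(p)=s_i,\ h(p)\ge0\text{ for all }h\in T_i\}\quad(i=2,3),\qquad Q_S=\operatorname{conv}(P_2\cup P_3).$$
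The segment joining any bracket meets both $P_2$ and $P_3$, because its endpoints lie in $X_0$. Hence both polytopes are nonempty, and
$$\text{for } x\in S \text{ and any bracket }(a,c),\text{ the point } p\in[a,c]\text{ with } s(p)=s(x)\text{ lies in } Q_S. \tag{5}$$

Call $x\in S$ *inner* if $x\in Q_S$. For an inner point, choose $p_i(x)\in P_i$ with $x\in[p_2(x),p_3(x)]$.

The polytope $Q_S$ is defined by $u_3^{O(1)}$ affine inequalities $f\ge0$. Group the other points of $S$ by the first inequality they violate, and call these groups *cells*. There are $u_3^{O(1)}$ cells over all slabs.

### B.2 An Angular Order

Fix a cell $A\subseteq S$ with its function $f$, so that $f<0$ on $A$ and $f\ge0$ on $Q_S$. Let $U=\ker s$, a three-dimensional space. For an affine function $h$, let $\bar h\in U^*$ be the restriction of its linear part to $U$. Taking $x\in A$ and $p$ as in (5) gives $\bar f(p-x)>0$, so $\bar f\ne0$.

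The quotient $U^*/\mathbb R\bar f$ is therefore a plane. Split $H_S$ into five *classes*, according to whether the image of $\bar h$ in this plane is zero or lies in one of four half-open quadrants. Order each class by angle, breaking ties arbitrarily and ordering the zero class arbitrarily.

If $h_1\prec h_2\prec h_3$ in one class, the image of $\bar h_2$ is a nonnegative combination of the other two images. Thus
$$\lambda_1\bar h_1+\lambda_3\bar h_3-\bar h_2=\mu\bar f\qquad\text{for some }\lambda_1,\lambda_3\ge0,\ \mu\in\mathbb R. \tag{6}$$

**Lemma B.1** (Convexity). *Suppose some $x\in A$ is adjacent to $h_1$ and $h_3$ but not to $h_2$. Suppose also that $h_2$ has a bracket neither of whose points is adjacent to $h_1$ or $h_3$. Then $\mu>0$ in (6).*

*Proof.* Take $p$ on that bracket as in (5), and put $w=p-x\in U$. We have $h_1(p),h_3(p),f(p)\ge0$ and $h_2(p)<0$. We also have $h_1(x),h_3(x),f(x)<0$ and $h_2(x)\ge0$. So $\bar h_1,\bar h_3,\bar f$ are positive at $w$, and $\bar h_2$ is negative at $w$. Evaluate (6) at $w$. □

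### B.3 Search Trees

For each cell, cut each of its classes into at most $u_4$ consecutive *blocks* of size at most $2|H|/u_4$. A *pattern* $\pi$ consists of a cell $A$ and $M$ blocks $J_1\prec\dots\prec J_M$ from one of its classes. There are $u_4^{O(M)}$ patterns.

Let $A_\pi$ be the set of points of $A$ that have a neighbor in every block of $\pi$. For each such point fix one neighbor in each block, and call these its *markers*.

For each pattern build a binary tree of depth at most $\ell=\log_2u_5$, with root set $A_\pi$. Put $m=\lceil4M\theta|X|\rceil$. At a node of depth less than $\ell$, proceed as follows.

1. If the node has fewer than $m$ points, discard them and create no children.
2. Otherwise discard the middle $m$ points in the order $s$. The points on the two sides form the children, each of at most half the size of the node. Among the discarded points choose two *pivots*, neither of which is adjacent to a marker of the other.

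To see that pivots exist, draw an arc $x\to x'$ among the $m$ points for each marker of $x$ adjacent to $x'$. Markers are not heavy, so out-degrees are at most $M\theta|X|$. Some point therefore has in-degree at most $M\theta|X|$. It is joined to at most $2M\theta|X|<m$ points, itself included, and any remaining point completes the pair. The degrees can be computed in time $O(m|H|)$ by counting how often each function is a marker.

Discarding in one tree does not affect the construction of the others. By a *leaf* we mean a node of depth $\ell$. A leaf has at most $|X|/u_5$ points.

**Regular vertices.** The *probes* are all pivots, their markers, and the points in the fixed brackets of those markers, over all trees. No probe is heavy. A point is *regular* if it lies in $X_0$, is discarded in no tree, and is adjacent to no probe. A function is *regular* if it lies in $H_0$ and is adjacent to no probe.

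The trees have $u_4^{O(M)}u_5\le u_5^2$ nodes in total. Each node contributes $O(M)$ probes and discards $O(M\theta|X|)$ points. Hence at most a $u_5^3\theta$ fraction of either side is not regular.

Call an edge $(x,h)$ *live* if $x$ and $h$ are regular, $x$ lies in a cell, and $h$ has a bracket of two regular points for the slab of $x$. We then call $h$ a live neighbor of $x$.

**Votes.** At a node with pivots, a function *votes* for the left child if its value at the left pivot is smaller than at the right pivot. Otherwise it votes for the right child. A regular point $x\in A_\pi$ is never discarded, so it reaches a leaf. A function *errs for $x$* at a node on this path if it votes for the child that does not contain $x$.

**Lemma B.2** (At most three blocks err). *Let $x\in A_\pi$ be regular. At each of the $\ell$ internal nodes on its path, at most three blocks of $\pi$ contain a live neighbor of $x$ that errs for $x$.*

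*Proof.* Let $b$ be the pivot nearer to $x$ in the order $s$, and let $b'$ be the other pivot. For some $\lambda\in(0,1)$, the vector $w=\lambda x+(1-\lambda)b'-b$ lies in $U$. Every affine function $h$ satisfies
$$\bar h(w)=\lambda h(x)+(1-\lambda)h(b')-h(b).$$

If $g$ is a marker of $b$, then $g(b)<0$. Also $g(b')\ge0$ by the choice of pivots, and $g(x)\ge0$ because $x$ is regular. So $\bar g(w)>0$.

If $h$ is a live neighbor of $x$ that errs, then $h(b')\le h(b)$. Also $h(x)<0\le h(b)$, because $h$ is regular. So $\bar h(w)<0$.

Suppose erring live neighbors $h\in J_j$ and $h'\in J_{j'}$ satisfy $j+2\le j'\le M-1$. Let $g\in J_{j+1}$ and $g'\in J_M$ be markers of $b$. Then
$$h\prec g\prec h'\prec g'.$$

Apply Lemma B.1 to the triple $(h,g,h')$ and the point $x$. Its hypotheses hold because the probe $g$ is not adjacent to $x$, and the fixed bracket of $g$ consists of probes, which are not adjacent to $h$ or $h'$. Evaluating (6) at $w$ gives $\bar f(w)<0$.

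Now apply Lemma B.1 to the triple $(g,h',g')$ and the point $b\in A$. Its hypotheses hold because $h'$ is not adjacent to the probe $b$, and $h'$ has a bracket of regular points, which are not adjacent to the probes $g$ or $g'$. Evaluating (6) at $w$ gives $\bar f(w)>0$, a contradiction.

So at most two of $J_1,\dots,J_{M-1}$ contain an erring live neighbor, and $J_M$ is the only other possibility. □

Let $x$ be a regular point of a cell, and let $J$ be a block of that cell. Call $J$ *accurate for $x$* if there is a pattern $\pi$ containing $J$, with $x\in A_\pi$, in whose tree every live neighbor of $x$ in $J$ errs for $x$ at most $3\ell/M$ times. In that case fix one such pattern $\pi(x,J)$.

**Corollary B.3.** *Fewer than $5M$ blocks contain a live neighbor of $x$ and are not accurate for $x$.*

*Proof.* Otherwise $M$ such blocks lie in one class. They form a pattern $\pi$ with $x\in A_\pi$. Summing Lemma B.2 along the path of $x$ shows that one of these blocks contains an erring live neighbor at no more than $3\ell/M$ nodes. That block is accurate for $x$, a contradiction. □

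### B.4 The Six Tilings

We now define the sets $E_i$ and verify (4).

**Irregular edges ($E_6$).** These are the edges with an endpoint that is not regular. By the observation on small vertex sets, they have a $(3,4(u_5^3/u_6)^\delta)$-tiling. All edges considered below have regular endpoints.

**End slabs ($E_1$).** Put $(x,h)$ in $E_1$ if the slab of $x$ is the first or last slab containing a regular neighbor of $h$. Partition $X$ into the slabs and $X\setminus X_0$. For each slab, split $H$ into the functions for which it is first or last, and the rest. The dirty tiles have $\sum\alpha\le1$, $\sum\beta\le2$ and $\alpha\le2/u_1$. There are $O(u_1)$ tiles, and the cost is at most $3(2/u_1)^\delta$.

For each remaining edge $(x,h)$, the function $h$ has a bracket of regular points for the slab of $x$. So either $x$ is inner or the edge is live.

**Inner points ($E_2$ and $E_3$).** For inner $x$, put $(x,h)$ in $E_i$ if $h(p_i(x))<0$. At least one of $i=2,3$ applies, because $x\in[p_2(x),p_3(x)]$.

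Each polytope $P_i$ has dimension at most three, so it has a triangulation with $O(u_i\log u_i)$ simplices. Group the inner points by their slab and by a simplex containing $p_i(x)$. All other points form one further group, which needs no dirty tile. For each simplex, split $H$ into the members of $H_0$ that are negative at one of its vertices, and the rest.

Only the first part can give a dirty tile, and the net property gives $\beta\le4/u_i$ for it. The dirty tiles thus have $\sum\alpha\le1$ and $\sum\beta=O(u_1\log u_i)$. There are $u_i^{O(1)}$ tiles. Since $\log u_i=D^4\log u_{i-1}$ and $D^4\le u$, the cost is at most $u_{i-1}^{O(1)}u_i^{-\delta}$.

For the live edges, start from the partition of $X\times H$ into the products $A\times J$ of a cell and one of its blocks, the products $A\times(H\setminus H_S)$, and one tile for the points outside all cells. It has $u_4^{O(1)}$ tiles, and only those of the first kind contain live edges.

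**Inaccurate blocks ($E_4$).** These are the live edges $(x,h)$ for which the block of $h$ is not accurate for $x$. In each $A\times J$, separate the points that have such an edge into $J$ from the other points. For a fixed cell, Corollary B.3 gives $\sum\alpha\le5M$ over the dirty tiles. Also $\sum\beta\le1$ and $\beta\le2/u_4$. Summing over cells, the cost is at most $u_3^{O(1)}(5M+1)(2/u_4)^\delta$.

**Accurate blocks ($E_5$).** These are the remaining live edges. Call a leaf *plausible* for $h$ if the path to it disagrees with the votes of $h$ at most $3\ell/M$ times. Given $h$, a leaf is determined by the depths at which these disagreements occur. So the number of plausible leaves in one tree is at most
$$\sum_{j\le3\ell/M}\binom{\ell}{j}\le(eM/3)^{3\ell/M}\le u_5^{\delta/2},$$
where the last step uses $M=D^2$ and $2^\ell=u_5$.

In each $A\times J$, group the regular points for which $J$ is accurate by the pattern $\pi(x,J)$ and by their leaf in its tree. The other points form one further group, which needs no dirty tile. For each leaf group, split $J$ into the functions for which that leaf is plausible, and the rest. Only the first part can give a dirty tile.

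For fixed $A$, $J$ and $\pi$, the dirty tiles have $\sum\alpha\le1$, $\sum\beta\le u_5^{\delta/2}$ and $\alpha\le1/u_5$. They cost at most $2u_5^{-\delta/2}$. Overall there are $u_5^{O(1)}$ tiles, and the cost is at most $u_4^{O(M)}u_5^{-\delta/2}$. This completes the verification of (4).

*Proof of Theorem 3.2.* Combine the tilings for $E_1,\dots,E_6$ in that order, using Lemma A.4. After the first $i$ of them there are $u_i^{O(1)}$ tiles, so the final number is at most $u_6^{D^4}=u_7$. Since $u_i^{\delta/2}=u_{i-1}^{D^3/2}$, the dirty tiles cost at most
$$\sum_{i=1}^6u_{i-1}^{\,O(D^2)-D^3/2}\le u^{-3}$$
once $D_0$ is large enough.

For the running time, compute $G$ explicitly and sort $X$. The nets come from (T1). Every polytope has dimension at most four and description size $u_3^{O(1)}$. Its triangulation, its inequalities and each pair $p_2(x),p_3(x)$ can therefore be found by brute force in time $u_3^{O(1)}$. Every other step sorts or scans $X$, $H$ or $G$ at most $u_7^{O(1)}$ times. The total is $|X|\log(2|X|)\,(u_7|H|)^{O(1)}$. □
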